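# Fighting Bandits One Arm at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two main results of Abernethy, Lee and Tewari (2015) on adversarial multi-armed bandits: the regret bound for Tsallis regularization and the regret bound for perturbations with bounded hazard rate. The algorithms and parameter ranges are unchanged, and no constant is lost. Both results follow from one inequality about raising the loss of a single arm. For regularization, we prove it by subtracting half a parabola from the objective. For perturbation, we prove it from the amount by which that arm leads the others. The proof uses no convex duality, Bregman divergence or auxiliary iterate, and it never differentiates the potential.

## 1 Introduction

In the *multi-armed bandit* problem (Robbins, 1952), a learner repeatedly picks one of $N$ arms and sees the loss of that arm alone. Auer et al. (2002) showed that, even for adversarial losses, the EXP3 algorithm has regret $O(\sqrt{TN\log N})$ over $T$ rounds, and that order $\sqrt{TN}$ is unavoidable. Audibert and Bubeck (2009) removed the logarithm.

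Two families of algorithms are standard. *Follow the Regularized Leader* (FTRL) minimizes the estimated loss plus a convex penalty. *Follow the Perturbed Leader* (FTPL) minimizes it after adding noise (Hannan, 1957; Kalai and Vempala, 2005). In both, the optimal value serves as a potential (Abernethy et al., 2014). Abernethy, Lee and Tewari (2015), henceforth ALT, analyzed both families under bandit feedback by bounding the Hessian of this potential in terms of its gradient. For FTRL with the Tsallis entropy, they reach the Hessian through the sub-Hessian duality of Penot (1994). For FTPL, they differentiate twice under an expectation.

Other proofs of the Tsallis bound avoid sub-Hessians. Audibert, Bubeck and Lugosi (2014) use Legendre duality and Bregman projection. The simplest complete treatment we know is that of Orabona (2019, Section 9.1.2). It proves a local-norm lemma for mirror descent, in which the Hessian is evaluated between the current iterate and an unconstrained update. It then computes that update to locate the intermediate point. A related route reduces a Bregman stability term to scalar maximizations (Dann et al., 2023, Appendix D; Ito et al., 2024, Lemma 8). For general noise of bounded hazard rate, the later analyses we know still use the Hessian of the potential (Li and Tewari, 2017; Abernethy et al., 2019; Wei, 2026).

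A bandit update changes one coordinate, in one direction. It therefore suffices to compare two *values* of the potential, and this can be done without finding out where the algorithm moves next. After a telescoping step, we obtain the following.

1. **The Tsallis bound** (ALT, Theorem 3.1), for every $\alpha\in(0,1)$ and $\eta>0$. The reason is that subtracting a suitable half parabola from the objective does not move its minimizer.
2. **The hazard rate bound** (ALT, Theorem 4.2). The reason is that charging $s$ to the leading arm raises the minimum by the smaller of $s$ and that arm's lead.

The bounds and the telescoping step are known. Our contribution is the pair of direct arguments that replace the machinery described above. No proof below relies on a cited result.

## 2 Potentials for the Multi-Armed Bandit

Let $N\ge2$, let $\Delta_N$ be the probability simplex with vertices $e_1,\dots,e_N$, and write $x_+=\max\{x,0\}$. In round $t$, the adversary chooses $\ell_t\in[0,1]^N$. The learner then draws an arm $i_t$ and observes $\ell_{t,i_t}$. We bound

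$$R_T=\max_j\ \mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,j}).$$

When the losses are fixed in advance, as in the analysis of ALT, this is the expected regret. Our bounds on $R_T$ also hold when $\ell_t$ depends on earlier rounds.

### 2.1 The Algorithmic Template

An algorithm is specified by a map $p:[0,\infty)^N\to\Delta_N$.

> **Framework 1.** Set $L_0=0$. For $t=1,\dots,T$, draw $i_t$ from $p_t=p(L_{t-1})$ and set
> $$L_t=L_{t-1}+\frac{\ell_{t,i_t}}{p_{t,i_t}}\,e_{i_t}.$$

To each map $p$ we attach a potential $\Psi:[0,\infty)^N\to\mathbb R$.

**Sign convention.** ALT use gains $g_t=-\ell_t$ and sample from the gradient of $\tilde\Phi(G)=-\Psi(-G)$. Our algorithms are the same as theirs. Indeed, in both applications, reusing at $L'$ the minimizer for $L$ gives $\Psi(L')\le\Psi(L)+\langle p(L),L'-L\rangle$, which identifies that gradient as $p(L)$.

### 2.2 A One-Sided Kind of Smoothness

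**Definition 2.1.** The pair $(\Psi,p)$ is *one-sidedly $(\gamma,C)$-smooth* if, for every $L$, every $s\ge0$ and every arm $i$ with $p_i=p_i(L)>0$,

$$\Psi(L+se_i)-\Psi(L)\ \ge\ p_i s-\frac C2\,p_i^{\gamma}s^2. \tag{1}$$

**Theorem 2.2.** *Suppose that (1) holds with $1\le\gamma\le2$ and $C>0$, and that $\Psi(L)-\Psi(0)\le L_j+B$ for every $L$ and $j$. Then*

$$R_T\le B+\frac C2\,N^{2-\gamma}\,T.$$

*Proof.* In round $t$, apply (1) with $i=i_t$ and $s=\ell_{t,i_t}/p_{t,i_t}$. Since $\ell_{t,i_t}^2\le1$, summing over rounds gives

$$\sum_{t=1}^T\Big(\ell_{t,i_t}-\frac C2\,p_{t,i_t}^{\gamma-2}\Big)\ \le\ \Psi(L_T)-\Psi(0)\ \le\ L_{T,j}+B.$$

Now take expectations. Given the past and $\ell_t$, the increment $L_{t,j}-L_{t-1,j}$ has mean at most $\ell_{t,j}$. The term $p_{t,i_t}^{\gamma-2}$ has mean $\sum_{i:\,p_{t,i}>0}p_{t,i}^{\gamma-1}$, which is at most $N^{2-\gamma}$ by concavity of $x^{\gamma-1}$. ∎

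Inequality (1) is implicit in the proof of ALT's Theorem 2.3, where it comes from integrating their *differential consistency* condition $\nabla^2_{ii}\tilde\Phi\le C(\nabla_i\tilde\Phi)^\gamma$ twice. The next two sections prove (1) directly.

## 3 The Minimax Bound via Half a Parabola

For $0<\alpha<1$ and $\eta>0$, define the negative Tsallis entropy and its potential by

$$S_\alpha(q)=\frac{1-\sum_k q_k^\alpha}{1-\alpha},\qquad \Psi(L)=\min_{q\in\Delta_N}\big\{\langle L,q\rangle+\eta S_\alpha(q)\big\}.$$

Let $p(L)$ be the minimizer, which is unique by strict convexity.

A familiar principle in the analysis of FTRL is that a strongly convex objective grows quadratically around its minimizer (see Shalev-Shwartz, 2012). Here the curvature we need is available only where $q_i\le p_i$. Local-norm proofs exploit the same fact by showing that an auxiliary point lies in this region. We instead use a quadratic that vanishes outside the region. The resulting inequality holds on the whole simplex, so no point has to be located.

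**Theorem 3.1** (ALT, Theorem 3.1). *Framework 1 with this map $p$ satisfies*

$$R_T\ \le\ \eta\,\frac{N^{1-\alpha}-1}{1-\alpha}+\frac{N^\alpha T}{2\eta\alpha}.$$

Dropping the $-1$ and balancing the two terms gives the minimax rate.

**Corollary 3.2.** *With $\eta=\sqrt{T(1-\alpha)/(2\alpha)}\,N^{\alpha-1/2}$, we have $R_T\le\sqrt{2TN/(\alpha(1-\alpha))}$. At $\alpha=1/2$, this bound is $2\sqrt{2TN}$.*

*Proof of Theorem 3.1.* The choice $q=e_j$ shows that $\Psi(L)\le L_j$. By symmetry $p(0)$ is uniform, so we may take

$$B=-\Psi(0)=\eta\,\frac{N^{1-\alpha}-1}{1-\alpha}.$$

To prove (1), fix $L$, write $J(q)=\langle L,q\rangle+\eta S_\alpha(q)$ and $p=p(L)$, and fix $i$ with $p_i>0$. Put $\kappa=\eta\alpha\,p_i^{\alpha-2}$. We claim that $p$ also minimizes

$$J(q)-\frac\kappa2\,(p_i-q_i)_+^2$$

over $\Delta_N$. This function is still convex. Only its $q_i$-term has changed, and for $q_i>0$ that term is continuously differentiable, with piecewise second derivative

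$$\eta\alpha\,q_i^{\alpha-2}-\kappa\,\mathbf 1\{q_i<p_i\}\ \ge\ 0.$$

The subtracted term has zero gradient at $p$, so $p$ still satisfies the first-order condition for a minimum. This proves the claim.

Consequently, for all $q\in\Delta_N$ and $s\ge0$,

$$J(q)-J(p)\ \ge\ \frac\kappa2\,(p_i-q_i)_+^2\ \ge\ s(p_i-q_i)-\frac{s^2}{2\kappa},$$

where the last step is the AM–GM inequality. Adding $sq_i$ and minimizing over $q$ yields

$$\Psi(L+se_i)-\Psi(L)\ \ge\ p_is-\frac{p_i^{2-\alpha}s^2}{2\eta\alpha}.$$

Apply Theorem 2.2 with $\gamma=2-\alpha$ and $C=1/(\eta\alpha)$. ∎

In proving (1), we used nothing about the simplex or the other arms except convexity. This is why the normalization constraint needs neither a projection nor a Lagrange multiplier.

## 4 Near-Optimal Bounds via the Lead of an Arm

Let $Z_1,\dots,Z_N$ be i.i.d. with density $f$, distribution function $F$ and finite mean. For $\eta>0$, put

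$$\Psi(L)=\mathbb E\min_k\,(L_k-\eta Z_k),$$

and let $p_i(L)$ be the probability that arm $i$ attains the minimum. Ties have probability zero.

For exponential noise, Kalai and Vempala (2005) observed that a leader usually survives a small additional loss. Kujala and Elomaa (2005), Poland (2005), and Neu and Bartók (2013) developed bandit analyses for noise with exponential tails. We use the same survival probability, whose integral is exactly the increase in $\Psi$.

### 4.1 Hazard Rate Analysis

**Definition 4.1.** The noise has *hazard rate at most $h$* if $f(x)\le h\,(1-F(x))$ for all $x$.

**Theorem 4.2** (ALT, Theorem 4.2). *If the hazard rate is at most $h$, then Framework 1 with this map $p$ satisfies*

$$R_T\ \le\ \eta\Big(\mathbb E\max_kZ_k-\mathbb EZ_1\Big)+\frac{hNT}{2\eta}.$$

*Proof.* We have $\Psi(L)\le L_j-\eta\,\mathbb EZ_1$ and $\Psi(0)=-\eta\,\mathbb E\max_kZ_k$. So the first term of the bound is a valid $B$.

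To prove (1), fix $L$ and $i$, and define the *lead* of arm $i$ as

$$D=\min_{k\ne i}\,(L_k-\eta Z_k)-(L_i-\eta Z_i).$$

Then $p_i=\mathbb P(D>0)$. Since $1-F$ is nonincreasing, for all $x$ and all $r\ge0$,

$$\mathbb P(x<Z_i\le x+r/\eta)=\int_x^{x+r/\eta}f\ \le\ \frac{hr}{\eta}\,\mathbb P(Z_i>x).$$

Conditioning on $(Z_k)_{k\ne i}$ therefore gives $\mathbb P(D>r)\ge(1-hr/\eta)\,p_i$. Adding $s$ to $L_i$ raises the perturbed minimum by exactly $\min\{s,D_+\}$. Hence

$$\Psi(L+se_i)-\Psi(L)=\int_0^s\mathbb P(D>r)\,dr\ \ge\ p_is-\frac{h}{2\eta}\,p_is^2. \tag{2}$$

Apply Theorem 2.2 with $\gamma=1$ and $C=h/\eta$. ∎

ALT state the bound as $\eta\,\mathbb E\max_kZ_k+hNT/\eta$. This follows from Theorem 4.2 under their tacit normalization $\mathbb EZ_1\ge0$, which Li and Tewari (2017) make explicit. Some normalization is necessary: shifting the noise downward changes neither the algorithm nor $h$, but sends that expression to $-\infty$. The factor $1/2$ in our statement can also be recovered from ALT's argument.

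### 4.2 Running Follow the Perturbed Leader

Sampling from $p_t$ takes one draw of the noise, but computing $p_{t,i_t}$ may be hard. *Geometric Resampling* (Neu and Bartók, 2013) replaces $1/p_{t,i_t}$ in the update by a count $K_t$. This is the number of fresh draws from $p_t$ needed to see $i_t$ again, capped at an integer $M\ge1$. Since (2) holds for every $s\ge0$, it covers this version too.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, FTPL with Geometric Resampling satisfies*

$$R_T\ \le\ \eta\Big(\mathbb E\max_kZ_k-\mathbb EZ_1\Big)+\frac{hNT}{\eta}+\frac{NT}{eM}.$$

*For each distribution in Table 1, taking $\eta=\sqrt{hNT/m}$ and $M=\lceil\sqrt{NT}\rceil$ gives $R_T=O(\sqrt{TN\log N})$.*

| Distribution | $1-F(x)$ | Hazard bound $h$ | Bound $m$ on $\mathbb E\max_kZ_k$ |
|---|---|---|---|
| Exponential | $e^{-x}$, $x\ge0$ | $1$ | $1+\log N$ |
| Gumbel | $1-\exp(-e^{-x})$ | $1$ | $1+\log N$ |
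| Pareto | $x^{-a}$, $x\ge1$ | $a$ | $aN^{1/a}/(a-1)$ |
| Fréchet | $1-\exp(-x^{-a})$, $x>0$ | $2a$ | $aN^{1/a}/(a-1)$ |

*Table 1. Here $a=\log N$ for $N\ge3$, and $a=2$ for $N=2$.*

Up to shifts, these are the distributions in ALT's Corollary 4.4, since their Weibull and Gamma examples are exponential at the parameters they list. The appendices give the calculations, which Theorems 3.1 and 4.2 do not need.

## Appendix A. Proof of the Resampling Bound

The bias calculation below is due to Neu and Bartók (2013). Let $B$ be as in the proof of Theorem 4.2, and write $\pi_t=p_{t,i_t}$. Summing (2) with $s=\ell_{t,i_t}K_t$ gives

$$\sum_{t=1}^T\Big(\pi_tK_t\,\ell_{t,i_t}-\frac h{2\eta}\,\pi_tK_t^2\Big)\ \le\ L_{T,j}+B.$$

Given the past, $\ell_t$ and $i_t$, the count $K_t$ is a capped geometric variable, so

$$\pi_t\,\mathbb EK_t=1-(1-\pi_t)^M,\qquad \mathbb EK_t^2\le 2/\pi_t^2.$$

The first identity implies $\mathbb EL_{T,j}\le\mathbb E\sum_t\ell_{t,j}$. Together, the two formulas show that the $t$-th summand has conditional mean at least

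$$\ell_{t,i_t}-(1-\pi_t)^M-\frac{h}{\eta\pi_t}.$$

Averaged over $i_t$, the two subtracted terms are at most $\sum_ip_{t,i}e^{-Mp_{t,i}}\le N/(eM)$ and $hN/\eta$, respectively. This proves the first statement of Corollary 4.3.

## Appendix B. The Entries of Table 1

**Hazard rates.** On their supports, the exponential and Pareto hazard rates are $1$ and $a/x\le a$. With $y=e^{-x}$, the Gumbel hazard rate is $y/(e^y-1)\le1$. With $y=x^{-a}$ and $a>1$, the Fréchet hazard rate is

$$\frac{a\,y^{1+1/a}}{e^y-1}\ \le\ \frac{a\,(y+y^2)}{y+y^2/2}\ \le\ 2a.$$

**Expected maxima.** The union bound gives

$$\mathbb E\max_kZ_k\le\int_0^\infty\min\{1,\,N(1-F(x))\}\,dx.$$

The tail $1-F(x)$ is at most $e^{-x}$ in the first two rows and at most $x^{-a}$ in the last two. Integrating gives the listed values of $m$.

**Tuning.** All four distributions have positive mean, and $hm=O(\log N)$ in every row. The choices in Corollary 4.3 therefore give

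$$R_T\le2\sqrt{hmNT}+\sqrt{NT}/e=O(\sqrt{TN\log N}).\qquad ∎$$
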